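# Convex Polynomial Reformulations of Piecewise Polynomial Costs: A Doubly Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun showed that a separable convex piecewise quadratic cost can be replaced by a convex quadratic program in auxiliary variables, and used this to reformulate a class of nonsmooth Nash games. This paper determines what survives for pieces of higher degree. We consider a convex piecewise polynomial function of one variable on a compact interval, and programs whose objective and constraints are globally convex polynomials. If the tangents of each piece over its own interval stay below that polynomial on the whole line, an exact reformulation exists. Otherwise, and in particular whenever a piece is cubic, every program of size $n$ and degree at most $d$ has uniform error at least $\exp(-Cd^{11n})$, where $C$ depends only on the function. Convex quadratic constraints always achieve error $\varepsilon$ with size $O(\ln\ln(1/\varepsilon))$, so in the second case this order is optimal for each fixed $d$. If, in addition, the nonaffine pieces have positive second derivatives, the optimal size is $\Theta(1+\ln\ln(1/\varepsilon)/\ln d)$ uniformly in $d$. The same order governs the reproduction of the equilibria of a Cournot duopoly with a cubic cost over a range of demands.

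**Key words:** Piecewise polynomial program, extended formulation, lower bound, Nash equilibrium

**Mathematics Subject Classification:** 90C25, 90C23, 91A10

## 1 Introduction

In their study [10] of Nash games with piecewise quadratic costs, Pang and Sun proved that a separable convex piecewise quadratic program is a convex quadratic program in a larger set of variables. This carried a classical fact about piecewise linear programs from degree one to degree two, and it turned their nonsmooth game into a generalized game with smooth convex data. It is natural to ask whether one can go on to degree three, perhaps by admitting nonlinear constraints, polynomials of much higher degree, and a small error. The present paper measures what these concessions buy.

Specifically, we seek to express a convex piecewise polynomial function on a compact interval as the optimal value of a program whose objective and constraints are polynomials convex on the whole space. This class contains linear, convex quadratic and convex quadratically constrained programs. It retains the Frank–Wolfe theorem [2], and its linearly constrained members can be solved approximately in polynomial time [13]. Global convexity is essential to the question. If convexity were required only on the feasible set, the decomposition in [10] would work in every degree.

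To place the results, we recall what is known about other kinds of reformulation; see [4] for a survey. Scheiderer [12] proved that every closed convex semialgebraic set in the plane is second-order cone representable, so our functions have exact conic formulations. Ben-Tal and Nemirovski [3] showed that the optimal size of a lifted polyhedral approximation of a fixed second-order cone has order $\ln(1/\varepsilon)$. Lower bounds for exact semidefinite formulations follow from the algebraic degree of the boundary [5, 7], and we borrow from [5] the application of Bézout's theorem to optimality conditions. These results do not decide our question. Counting faces says nothing once curved constraints are allowed, and the graph of a cubic has degree only three.

Our main result is a lower bound. Suppose that some piece, regarded as a polynomial on the whole line, falls below one of its tangents taken over its own interval. Then a program of degree $d$ needs size $\Omega(\ln\ln(1/\varepsilon)/\ln d)$ to achieve error $\varepsilon$, whatever its real coefficients. This applies to $t^3$ on $[1,2]$, although that function is smooth and strongly convex there. After fixing terminology in Section 2, we prove the bound in Section 3. Section 4 shows that its hypothesis is necessary, that its dependence on $\varepsilon$ is optimal for each fixed $d$, and that its dependence on $d$ is optimal when the nonaffine pieces have positive curvature. Section 5 returns to the Nash problem.

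## 2 Piecewise Polynomial Programs

A *convex spline* is a convex function $f$ on $I=[\alpha_0,\alpha_k]$ that coincides with a polynomial $p_j$ on $[\alpha_{j-1},\alpha_j]$, where $\alpha_0<\dots<\alpha_k$ are finite. A separable objective can be treated one summand at a time, so we work with a single spline.

A *model* is a program in $y\in\Re^N$, $N\ge1$, with a scalar parameter $t$:

$$\begin{array}{ll}\text{minimize}& g_0(t,y)\\ \text{subject to}& g_j(t,y)\le 0,\quad j=1,\dots,m,\end{array}\tag{1}$$

where $g_0,\dots,g_m$ are convex polynomials on $\Re^{1+N}$. Its optimal value $v(t)$ is convex in $t$, and is attained whenever it is finite [2]. The *size* of the model is $n=N+m$, and its *error* is $\sup_{t\in I}|v(t)-f(t)|$. It is *exact* if the error is zero, and *quadratic* if all $g_j$ have degree at most two.

For $d\ge2$ and $0<\varepsilon\le1/16$, let $S_d(f,\varepsilon)$ be the least size of a model with error at most $\varepsilon$ whose polynomials have degree at most $d$. Implied constants below may depend on $f$, but never on $d$, $\varepsilon$ or the model.

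For a differentiable function $p$, write

$$D_p(s,t)\equiv p(s)-p(t)-p'(t)(s-t).$$

We say that $f$ satisfies the *tangent condition* if

$$D_{p_j}(s,t)\ge0\qquad\forall\, s\in\Re,\quad t\in[\alpha_{j-1},\alpha_j],\quad j=1,\dots,k.\tag{2}$$

This is automatic in degree at most two, and it fails if any piece has odd degree at least three. The quartic $(t^2-1)^2$ satisfies it on $[1,2]$ and violates it on $[0.6,1]$, although it is strongly convex on both intervals.

Because the slopes of $f$ are nondecreasing, the piecewise decomposition of [10] remains valid for any partition of $I$:

$$f(t)=f(\alpha_0)+\min\Big\{\sum_j\big[f(\alpha_{j-1}+y_j)-f(\alpha_{j-1})\big]\ :\ \sum_jy_j=t-\alpha_0,\ \ 0\le y_j\le\alpha_j-\alpha_{j-1}\Big\}.\tag{3}$$

Models on the subintervals can be substituted into (3). The errors add, and the sizes add up to a constant factor.

## 3 The Lower Bound

The plan is to continue a solution of the Karush–Kuhn–Tucker (KKT) equations of (1) through complex values of the parameter, to a real point where a piece lies below its tangent. Small quantities remain small along the way. If the continued solution were real, it would contradict convexity. It need not be real, and the main step is to find another solution that is close enough to its own complex conjugate.

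We use Bézout's inequality [8] in two forms. First, the degrees of the irreducible components of the complex zero set of $r$ polynomials of degree at most $d$ sum to at most $d^r$. Second, a polynomial map of degree at most $\delta$ into $\mathbb C^2$ sends a curve of degree $\delta'$ into a curve of degree at most $\delta\delta'$.

The following result controls the variation of an algebraic function without reference to the magnitude of its coefficients.

**Proposition 1** Let $P(s,u)=\sum_{i=0}^BP_i(s)u^i$ be a nonzero complex polynomial of degree at most $B\ge1$. Let $s(\tau)$ be a continuous curve of diameter at most $R$ that stays at distance at least $r>0$ from all zeros of the nonzero $P_i$. If $u(\tau)$ is continuous and $P(s(\tau),u(\tau))=0$, then $|u(\tau)|\le K|u(\tau')|$ for all $\tau,\tau'$, where

$$\ln K=2B^2\big[\ln B+2B\ln(1+R/r)\big].$$

**Proof.** Factoring a nonzero $P_i$ shows that its modulus varies along the curve by a factor of at most $(1+R/r)^B$. Where $u\ne0$, the nonzero terms $P_i(s)u^i$ sum to zero, so the largest has modulus at most $B$ times that of the second largest. Fix a point $s_0$ of the curve. It follows that $\ln|u|$ is within $\ln B+2B\ln(1+R/r)$ of one of the at most $B^2$ numbers

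$$\frac{1}{j-i}\ln\left|\frac{P_i(s_0)}{P_j(s_0)}\right|,\qquad i<j,\quad P_iP_j\ne0.$$

By connectedness, either $u$ vanishes identically, or it never vanishes and $\ln|u|$ ranges over an interval of length at most $\ln K$. □

**Proposition 2** Suppose that the convex spline $f$ violates the tangent condition. There is a constant $C$ such that every model of size $n$ and degree at most $d$, where $d\ge2$, has error at least $\exp(-Cd^{11n})$.

**Proof.** Let $p$ be a piece that violates (2). By continuity, there are $c>0$ and nondegenerate compact intervals $J$ and $J_*$, with $J$ interior to the interval of $p$, such that

$$D_p(s,t)\le-2c\qquad\forall\, s\in J_*,\ t\in J.\tag{4}$$

Fix a compact neighborhood $J'$ of $J$ that is also interior to the interval of $p$. Consider a model with error at most $\varepsilon>0$, and put $M\equiv d^n$. We show that $\ln(1/\varepsilon)=O(M^{11})$. We may assume that $\varepsilon$ is below any given threshold depending only on $f$.

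*Step 1: regularization.* Add $\delta\|y\|^2$ to $g_0$. As $\delta\downarrow0$, the optimal value converges to $v$ pointwise on $I$. For fixed $\delta$, subtract $\delta'>0$ from each of $g_1,\dots,g_m$. The objective is now coercive in $y$, so the optimal value converges pointwise to the previous one as $\delta'\downarrow0$. Pointwise convergence of finite convex functions is uniform on $J'$ [11, Theorem 10.8]. We may therefore assume that $\nabla_{yy}^2g_0$ is positive definite, that Slater's condition holds for each $t\in I$, and that

$$|v-p|\le2\varepsilon\quad\text{on }J'.\tag{5}$$

Write $h_0(s,y)\equiv g_0(s,y)-p(s)$, and $h_j\equiv g_j$ for $j\ge1$. Every $h_j$ is convex in $y$ for fixed real $s$.

*Step 2: continuation.* For each $A\subseteq\{1,\dots,m\}$, consider the square system

$$\nabla_yg_0(s,y)+\sum_{j\in A}\mu_j\nabla_yg_j(s,y)=0,\qquad g_j(s,y)=0\quad(j\in A)\tag{6}$$

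in the complex unknown $z=(y,\mu)$. For $s\in\mathbb C$, let $W_s^A$ be the set of solutions at which the Jacobian determinant with respect to $z$ is nonzero. There are at most $n$ equations, each of degree at most $d$, so $|W^A_s|\le M$.

We follow these *test functions* of a triple $(s,z,z')$:

- the values $h_j\big(s,\,y+\frac kd(y'-y)\big)$, for $j\in A\cup\{0\}$ and $k=0,\dots,d$;
- the coordinates of $z$;
- the Jacobian determinant at $(s,z)$.

Since $nd\le M$, there are $O(M)$ of them, each a polynomial of degree $O(M)$.

By the implicit function theorem, the triples with $z,z'\in W^A_s$ lie on one-dimensional components of the system formed by two copies of (6). These components have total degree at most $M^2$. Hence each test function $\varphi$ satisfies $P(s,\varphi)=0$ on all such triples, for some nonzero polynomial $P$ of degree at most $B=O(M^3)$.

Let $Z$ consist of all zeros of the nonzero coefficients $P_i$ of these polynomials, over all test functions and all $2^m\le M$ sets $A$. Then $|Z|=O(M^8)$. For some $r=\Omega(M^{-8})$, we can choose $t\in J$ and $s_*\in J_*$ at distance at least $r$ from all real parts of points of $Z$, and $\xi\in[0,1]$ at distance at least $r$ from all their imaginary parts. The polygonal path

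$$t\ \to\ t+\mathrm i\xi\ \to\ s_*+\mathrm i\xi\ \to\ s_*$$

has diameter $O(1)$ and stays at distance at least $r$ from $Z$. Proposition 1 thus applies to every test function along it, with $\ln K=O(M^9\ln M)$.

A point of $W^A_t$ continues uniquely along an initial part of the path. By Proposition 1, its coordinates stay bounded and its Jacobian determinant stays bounded away from zero. It therefore continues along the whole path. The same holds in the reverse direction. We obtain a bijection $T:W^A_t\to W^A_{s_*}$ that changes the modulus of every test function by a factor of at most $K$, in either direction.

*Step 3: the optimal solution.* Let $y^0$ solve (1) at the chosen $t$. By Slater's condition and Carathéodory's theorem, there are KKT multipliers $\lambda_j$ that are positive exactly on a set $A$ for which the gradients $\nabla_yg_j(t,y^0)$, $j\in A$, are linearly independent. The Hessian of the Lagrangian in $y$ is positive definite, so the Jacobian of (6) is nonsingular. Thus $z_0\equiv(y^0,\lambda_A)$ is a real point of $W^A_t$. Fix this $A$, drop the superscript, and put $\lambda_0\equiv1$. From now on $j$ ranges over $A\cup\{0\}$, which has at most $n$ elements.

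The Lagrangian is jointly convex and is stationary in $y$ at $(t,y^0)$. Hence, for some scalar $\gamma$,

$$\sum_j\lambda_jg_j(s,y)\ge v(t)+\gamma(s-t)\qquad\forall\,(s,y)\in\Re^{1+N}.$$

In particular, $\gamma\in\partial v(t)$. Difference quotients with step $\sqrt\varepsilon$, together with (5), give $\gamma=p'(t)+O(\sqrt\varepsilon)$. For small $\varepsilon$, (4) and (5) now yield

$$\sum_j\lambda_jh_j(t,y)\ge-2\varepsilon\quad\text{and}\quad\sum_j\lambda_jh_j(s_*,y)\ge c\qquad\forall\, y\in\Re^N.\tag{7}$$

*Step 4: two consequences of convexity.* For $z,z'\in W_s$, define the symmetric quantity

$$\omega_s(z,z')\equiv\max_j\ \max_{0\le k\le d}\ \lambda_j\left|h_j\big(s,\,y+\tfrac kd(y'-y)\big)\right|.$$

The weights $\lambda_j$ are the fixed numbers of Step 3. We have $\omega_t(z_0,z_0)\le2\varepsilon$. Complex conjugation preserves $W_s$ and $\omega_s$ when $s$ is real, while $T$ and $T^{-1}$ increase $\omega$ by a factor of at most $K$.

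Put $L\equiv(d+1)(2d)^d$. By Lagrange interpolation, every polynomial $F$ of degree at most $d$ satisfies

$$|F(\tau)|\le L\max_{0\le k\le d}|F(k/d)|\qquad\forall\,\tau\in\mathbb C,\ |\tau|\le1.\tag{8}$$

Apply the second inequality in (7) at the real point $(y+\bar y)/2$, and use (8) with $\tau=1/2$. This gives

$$c\le nL\,\omega_{s_*}(z,\bar z)\qquad\forall\, z\in W_{s_*}.\tag{9}$$

We also claim that

$$\omega_t(z_0,z)\le nL^2\max\{2\varepsilon,\ \omega_t(z,\bar z)\}\qquad\forall\, z\in W_t.\tag{10}$$

Denote the maximum by $\eta$, and write $y=a+\mathrm ib$ with $a,b$ real. For $\beta\in[0,1]$, the real point $a+\beta b$ equals $y+\tau(\bar y-y)$ with $\tau=(1+\mathrm i\beta)/2$. Thus (8) gives $\lambda_j|h_j(t,a+\beta b)|\le L\eta$. The same bound holds at $y^0$. By convexity,

$$F_j(\alpha,\beta)\equiv\lambda_jh_j\big(t,\ y^0+\alpha(a+\beta b-y^0)\big)\le L\eta\qquad\forall\,\alpha,\beta\in[0,1].$$

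Since $\sum_jF_j\ge-2\varepsilon$ by (7), it follows that $|F_j|\le nL\eta$ on $[0,1]^2$. Now fix $\alpha=k/d$ and apply (8) in the variable $\beta$. We obtain $|F_j(k/d,\mathrm i)|\le nL^2\eta$, which is (10).

*Step 5: halving the period.* The finite set $W_t$ carries two involutions. One is complex conjugation, and the other is $\sigma(z)\equiv T^{-1}(\overline{Tz})$. Let $\rho(z)\equiv\sigma(\bar z)$, and put $z_i\equiv\rho^i(z_0)$ for all integers $i$. This sequence has a period $\ell\le M$. Conjugation transforms $\rho$ into $\rho^{-1}$ and fixes $z_0$, so

$$\bar z_i=z_{-i},\qquad\sigma(z_i)=z_{1-i}.$$

Define

$$E(k)\equiv\max\Big\{2\varepsilon,\ \max_i\omega_t(z_i,z_{i+k})\Big\},\qquad H\equiv nL^2K^{2M}.$$

Each application of $\rho$ increases $\omega_t$ by a factor of at most $K^2$. Therefore $E(k)\le K^{2M}\max\{2\varepsilon,\omega_t(z_0,z_k)\}$. Since $z_\ell=z_0$, this gives $E(\ell)\le2\varepsilon H$. Since $\bar z_k=z_{-k}$, inequality (10) gives

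$$E(k)\le H\,E(2k).$$

Write $\ell=2^bq$ with $q$ odd. Halving $b$ times, we find $E(q)\le2\varepsilon H^{b+1}$. For the integer $i=(1-q)/2$ we have $z_{i+q}=\sigma(z_i)$, so $Tz_{i+q}$ is the conjugate of $Tz_i$. By (9),

$$c\le nLK\,E(q)\le2\varepsilon H^{b+2}.$$

Finally, $b\le\log_2M$ and $\ln H=O(M^{10}\ln M)$. Hence $\ln(1/\varepsilon)=O(M^{11})$. □

Restricting the parameter to a line preserves the size, degree and convexity of a model. The bound therefore also applies to any function of several variables whose restriction to some segment is a convex spline violating (2).

## 4 Matching Reformulations

We begin with a device that turns an identity for $D_p$ into a program. It adapts the factorization principle of [7, 14] and the use of Jensen's inequality for linear functionals in [9]. Suppose that, for all $s,t$ in a compact interval $I$,

$$D_p(s,t)=\sum_{i=1}^k\lambda_i(t)\,D_{G_i}\big(a_i(s),a_i(t)\big)+\sum_{j=1}^l\mu_j(t)\,b_j(s).\tag{11}$$

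Here $G_i$ is a polynomial convex on a closed interval $U_i$, possibly $\Re$, and $a_i$ maps $I$ into $U_i$. The functions $\lambda_i,\mu_j,b_j$ are nonnegative. No continuity is required. Identities valid on finitely many classes of $t$ can thus be merged, by setting the unused multipliers to zero.

Let $\Lambda$ range over the linear functionals on the span of the functions $1,s,p,a_i,G_i\circ a_i,b_j$ on $I$. Consider the following program, which has $O(1+k+l)$ variables and constraints:

$$\begin{array}{ll}\text{minimize}&\Lambda(p)\\ \text{subject to}&\Lambda(1)=1,\quad\Lambda(s)=t,\quad\Lambda(a_i)\in U_i,\quad\Lambda(b_j)\ge0\\ \text{and}&G_i(\Lambda(a_i))\le\Lambda(G_i\circ a_i).\end{array}\tag{12}$$

**Proposition 3** For $t\in I$, the optimal value of (12) is $p(t)$. If each $G_i$ on the left of the last constraint is replaced by a function lying between $G_i-\eta$ and $G_i$ on $U_i$, then the optimal value lies between $p(t)-\eta\sum_i\lambda_i(t)$ and $p(t)$.

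**Proof.** Evaluation at $t$ is feasible and has value $p(t)$. For any feasible $\Lambda$, apply $\Lambda$ to (11) as an identity in $s$. This gives

$$\Lambda(p)-p(t)\ge\sum_i\lambda_i(t)\big[D_{G_i}(\Lambda(a_i),a_i(t))-\eta\big]\ge-\eta\sum_i\lambda_i(t).$$

The first assertion is the case $\eta=0$. □

The next result supplies identities in which every $G_i$ is a square.

**Proposition 4** Let $w$ be a polynomial without real zeros, and let $e\ge\max(1,\deg w)$ be an integer. Let $q_t$ be polynomials of degree at most $2e-2$ that depend continuously on $t$. Suppose that $q_0$ is positive on $\Re$ and has degree exactly $2e-2$. Then there are finitely many rational functions $a_i$ without real poles such that, for all $t$ near $0$,

$$\frac{(s-t)^2q_t(s)}{w(s)^2}=\sum_i\lambda_i(t)\big(a_i(s)-a_i(t)\big)^2\quad\forall\, s\in\Re,\qquad\lambda_i(t)>0.$$

**Proof.** Choose finitely many polynomials $h_i$ of degree less than $e$ whose squares span the polynomials of degree at most $2e-2$. For small $\eta>0$, the polynomial $q_0-\eta\sum_ih_i^2$ is nonnegative, and hence is a sum of two squares. Appending these to the list, we have $q_0=\sum_i\lambda_ih_i^2$ with all $\lambda_i>0$.

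Put $a_i(s)\equiv sh_i(s)/w(s)$. Then $a_i(s)-a_i(t)=(s-t)h_{i,t}(s)/w(s)$, where $h_{i,t}$ has degree less than $e$, depends continuously on $t$, and equals $h_i$ at $t=0$. At $t=0$, the linear system $\sum_i\lambda_i(t)h_{i,t}^2=q_t$ has full row rank and a positive solution. It therefore has a positive solution for all nearby $t$. □

Take $w=1$ and $q_t(s)=D_G(s,t)/(s-t)^2$, and use translation and compactness. Propositions 3 and 4 then show that *a polynomial $G$ with $G''>0$ on $\Re$ has an exact quadratic model on every compact interval*. With more care, they show that the hypothesis of Proposition 2 cannot be weakened.

**Proposition 5** A convex spline that satisfies the tangent condition has an exact model of some degree.

**Proof.** By (3), it suffices to treat one nonaffine piece $p$. By compactness and Proposition 3, it suffices to establish (11), with globally convex $G_i$, for $t$ in a one-sided neighborhood of a given point of its interval.

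After a translation, possibly a reflection, and the subtraction of an affine function, we have $p(0)=p'(0)=0$ and $D_p(\cdot,t)\ge0$ on $\Re$ for small $t\ge0$. Thus $p\ge0$, its degree $2l$ is even, and $p(s)=cs^{2k}+O(s^{2k+1})$ for some $c>0$ and $k\ge1$. Moreover, $p$ has no positive zero $s$, since that would give $D_p(s,t)<0$ for small $t>0$.

Let $\beta(s)\equiv s+s^2$, and let $T$ be the Taylor polynomial of order $4k$ of $p\circ\beta^{-1}$ at $0$. Put

$$G(u)\equiv T(u)-u^{4k}+C_1u^{4k+2}.$$

The quotient $G''(u)/u^{2k-2}$ is a polynomial of degree at most $2k$ that is positive at $0$, plus a positive multiple of $C_1u^{2k+2}$. Hence $G$ is convex for large $C_1$, with minimum $G(0)=0$. Also $p-G\circ\beta=s^{4k}+O(s^{4k+1})$, so $G\circ\beta\le p$ on a neighborhood of $0$.

Fix an integer $M\ge\max(4k+2,l+1)$, and define

$$\chi(s)\equiv\frac{p(s)}{p(s)+C_2s^{2M}},\qquad b\equiv\chi\beta.$$

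After cancellation of $s^{2k}$, the function $\chi$ has no real poles, and $0\le\chi\le1$. The function $b$ is bounded, vanishes at every real zero of $p$, and equals $\beta+O(s^{4k+1})$ near $0$.

Convexity gives $G(b)\le\chi\,G(\beta)$. The right side is at most $p$ on the neighborhood just found. Outside that neighborhood it is at most $p\,G(\beta)/(C_2s^{2M})$, which is at most $p$ for large $C_2$. Thus $p-G\circ b$ is a nonnegative rational function, and

$$p=G\circ b+a_1^2+a_2^2$$

for rational functions $a_1,a_2$ without real poles. Necessarily $a_i=O(s^{2k})$ at $0$ and $a_i=O(|s|^l)$ at infinity.

Set $J(s,t)\equiv D_G(b(s),b(t))+\sum_i(a_i(s)-a_i(t))^2$, so that $J(s,0)=p(s)$. We use the chain rule

$$D_{G\circ b}(s,t)=D_G(b(s),b(t))+G'(b(t))D_b(s,t)$$

and its analogue for $a_i^2$. For any constant $C_3$, they give

$$D_p=(1-C_3t^{2k-1})J+t^{2k-1}Q,\tag{13}$$

where

$$Q\equiv C_3J+t^{1-2k}\Big[G'(b(t))D_b+2\sum_ia_i(t)D_{a_i}\Big].$$

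The function $Q$ extends continuously to $t=0$, with

$$Q(s,0)=C_3p(s)+2kc\,(b(s)-s).$$

Now $(b(s)-s)/s^2$ equals $1$ at $0$, is positive at the negative zeros of $p$, and tends to zero at infinity. For large $C_3$, therefore, $Q(s,0)/s^2$ is positive on $\Re$ and has exact order $s^{2l-2}$ at infinity.

Let $w$ be a common denominator of $b,G\circ b,a_1,a_2$ without real zeros. Proposition 4 applies with $e=\deg w+l$ and $q_t=w^2Q(\cdot,t)/(s-t)^2$. Substituting its conclusion into (13) gives (11) for small $t\ge0$. □

We turn to approximate models. Convexifying a polynomial by adding a high even power is a familiar device; see, e.g., [1]. The next proof adds such a term and then cancels it repeatedly, with residuals of geometrically increasing order.

**Proposition 6** If $p$ is a polynomial with $p''>0$ on the compact interval $I$, then $S_d(p,\varepsilon)=O(1+\ln\ln(1/\varepsilon)/\ln d)$.

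**Proof.** After an affine change of variable, $I=[-r,r]$ and $p''\ge c>0$ on $[-R,R]$, where $r<1<R$. Let $\kappa\equiv10^{-3}$ and $\psi(x)\equiv x^2-\kappa x^4$. For even $k\ge2$, put $\theta_k\equiv\kappa/(4k^2)$ and $\psi_k(x)\equiv\theta_k\psi(x^k)$. Differentiation gives

$$-\psi_k''(x)\ \ge\ \kappa x^{2k-2}(3\kappa x^{2k}-1)\ \ge\ -\tfrac13.\tag{14}$$

For the last inequality, note that $x^{2k-2}\le1/(3\kappa)$ wherever the middle expression is negative.

The polynomial $\phi_k\equiv\psi-\psi_k$ has positive second derivative on $\Re$. Indeed, $\psi''=2-12\kappa x^2$. If $12\kappa x^2\le1$, then $\phi_k''\ge2/3$. Otherwise $|x|>1$ and $3\kappa x^{2k}\ge1/(48\kappa)>13$, so $-\psi_k''\ge12\kappa x^2$. Being even, $\phi_k$ is increasing on $[0,\infty)$.

Similarly, $p_0\equiv p-c\,\psi_{k_0}$ has positive second derivative on $\Re$ when $k_0$ is a sufficiently large power of two. On $[-R,R]$ this follows from (14). Outside that interval, $-\psi_{k_0}''\ge\kappa x^{2k_0-2}>|p''|/c$ for large $k_0$. Fix such a $k_0$.

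Consider the program

$$\begin{array}{ll}\text{minimize}&\displaystyle p_0(t)+c\,\theta_{k_0}\sum_{j=1}^M\theta_k^{\,j-1}\phi_k(x_j)\\ \text{subject to}&t^{k_0}\le x_1,\qquad x_j^k\le x_{j+1},\quad j=1,\dots,M-1\\ \text{and}&x_j\le1,\quad j=1,\dots,M.\end{array}\tag{15}$$

By monotonicity, its solution is $x_j=t^{k_0k^{j-1}}$. Since $\phi_k(x)=\psi(x)-\theta_k\psi(x^k)$, the sum telescopes, and the optimal value is

$$p(t)-c\,\theta_{k_0}\theta_k^M\,\psi\big(t^{k_0k^M}\big)=p(t)+O\big(r^{k^M}\big).$$

Replace $p_0$ by an exact quadratic model, and $t^{k_0}\le x_1$ by a chain of squarings. Both have size $O(1)$. If $d\ge8$, take $k=2\lfloor d/8\rfloor$, so that $\deg\phi_k\le d$. If $d<8$, take $k=2$ and replace each $\phi_2$ by a fixed exact quadratic model on $[0,1]$.

In both cases the size is $O(M)$ and $k\ge d^{1/4}$. Hence $M=O(1+\ln\ln(1/\varepsilon)/\ln d)$ gives error at most $\varepsilon$. □

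Points of zero curvature, such as the origin for $t^3$ on $[0,1]$, require more work, because about $\ln(1/\varepsilon)$ scales must be resolved. We fold them onto a single scale by reflections in the variable $\ln t$, in the manner of the constructions for regular polygons in [3, 6].

**Proposition 7** Every convex spline satisfies $S_2(f,\varepsilon)=O(\ln\ln(1/\varepsilon))$.

**Proof.** By (3) and Proposition 6, it suffices to treat a nonaffine piece on a short interval to one side of a zero of its second derivative. After normalization,

$$p(t)=t^l+\sum_{i>l}c_it^i\quad\text{on }[0,\delta],\qquad l\ge3.$$

The zero function has error $O(\varepsilon)$ on $[0,\varepsilon]$, so we need only construct (11) for $s,t\in[\varepsilon,\delta]$. The constants $\delta$ and $h>0$ will be small and independent of $\varepsilon$. Call a term $\mu(t)b(s)$ with $\mu,b\ge0$ a *positive product*.

For each $t$, one of the offsets $\xi\in\{0,h/2\}$ puts $\ln t-\xi$ at distance at least $h/4$ from $h\mathbb Z$. Fix $\xi$ and consider only the corresponding class of $t$. Choose an integer $M=O(\ln\ln(1/\varepsilon))$ such that $|\ln s-\xi|\le2^Mh$ on $[\varepsilon,\delta]$. Define

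$$\sigma_0\equiv\ln s-\xi,\qquad\sigma_{k+1}\equiv|\sigma_k|-2^{M-k-1}h,\quad k=0,\dots,M,$$

and define $\tau_k$ from $t$ in the same way. Then $|\sigma_{M+1}|\le h/2$. For $k\le M$ we have $\tau_k=\pm\tau_0$ modulo $h$, so $|\tau_k|\ge h/4$.

Let $\pi_0\equiv1$, $\pi_{k+1}\equiv\pi_k\operatorname{sign}\tau_k$, and $\Delta_k\equiv\pi_k(\sigma_k-\tau_k)$. If $\sigma_k\tau_k\ge0$, then $\Delta_{k+1}=\Delta_k$. Otherwise

$$\Delta_k=-\pi_{k+1}(|\sigma_k|+|\tau_k|),\qquad\Delta_{k+1}=\pi_{k+1}(|\sigma_k|-|\tau_k|).$$

Put $N_k\equiv2\sinh|\sigma_k|\sinh|\tau_k|$ if $\sigma_k\tau_k<0$, and $N_k\equiv0$ otherwise. This is a sum of two positive products. In both cases,

$$\cosh\Delta_k-\cosh\Delta_{k+1}=N_k,\qquad e^{-\Delta_k}-e^{-\Delta_{k+1}}=\vartheta_kN_k,\tag{16}$$

where $\vartheta_k\equiv\pi_{k+1}e^{\pi_{k+1}|\tau_k|}/\sinh|\tau_k|$ depends only on $t$ and is $O(1/h)$.

Split the class of $t$ once more, so that $\pi_{M+1}$ is fixed. Put

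$$a(s)\equiv e^{\pi_{M+1}\sigma_{M+1}}=1+O(h),\qquad x\equiv t/a(t),\qquad\widehat s\equiv x\,a(s),\qquad\Delta\equiv\Delta_{M+1}.$$

Then $s=te^{\Delta_0}$ and $\widehat s=te^{\Delta}$. Summing (16) gives

$$\cosh\Delta_0-\cosh\Delta=\sum_kN_k,\qquad\widehat s-s=se^\Delta\sum_k\vartheta_kN_k.$$

Write $D_p(s,t)=(s-t)^2q(s,t)=2st\,q(s,t)(\cosh\Delta_0-1)$, and let

$$V\equiv\frac{s\,q(s,t)-\widehat s\,q(\widehat s,t)}{s-\widehat s},$$

which is a polynomial in $s,\widehat s,t$. The preceding identities yield

$$D_p(s,t)=D_p(\widehat s,t)+2st\sum_{k=0}^MN_k\Big[q(s,t)-\tfrac12\vartheta_k(e^\Delta-1)^2\,V\Big].\tag{17}$$

We show that each bracket is a sum of $O(1)$ positive products. The part of $q$ of lowest degree is $\sum_{j=0}^{l-2}(l-1-j)s^jt^{l-2-j}$, and every monomial of $V$ has degree at least $l-2$. Also

$$e^\Delta-1=\frac{a(s)-1}{a(t)}+\frac{1-a(t)}{a(t)},$$

so $\vartheta_k(e^\Delta-1)^2$ is a sum of three products of a function of $s$ and a function of $t$, each of magnitude $O(h)$. After the substitution $\widehat s=t\,a(s)/a(t)$, the bracket takes the form

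$$\sum_{j=0}^{l-2}s^jt^{l-2-j}\Big(l-1-j+\sum_iu_{ij}(s)w_{ij}(t)\Big),$$

where $|u_{ij}|\le1$, $w_{ij}=O(\delta+h)$, and the number of terms depends only on $p$. Fix $\delta$ and $h$ so small that $\sum_i|w_{ij}|\le1$. In the spirit of [12, Proposition 3.5], the expression in parentheses equals

$$\Big(l-1-j-\sum_i|w_{ij}|\Big)+\sum_i\big[(1+u_{ij})w_{ij}^++(1-u_{ij})w_{ij}^-\big],$$

where $w^\pm\equiv\max(\pm w,0)$. Hence the last term of (17) is a sum of $O(M)$ positive products.

It remains to treat $D_p(\widehat s,t)=D_{p(x\,\cdot)}(a(s),a(t))$. Let $G_l(u)\equiv u^l$, and let $G_i(u)\equiv Cu^l+c_iu^i$ for $l<i\le\deg p$. Choose $C$ so large that every $G_i''$ is positive on $[1/2,2]$, an interval that contains the values of $a$. Then

$$p(xu)=\Big(x^l-C\sum_{i>l}x^i\Big)G_l(u)+\sum_{i>l}x^iG_i(u),$$

and the coefficients are nonnegative and bounded when $\delta$ is small.

Merging the at most four classes of $t$, we obtain (11) with $O(1)$ terms of the first kind and $O(M)$ of the second. In (12), replace each $G_i$ by the quadratic model of error $\varepsilon$ from Proposition 6, lowered by $\varepsilon$. By Proposition 3, the result is a quadratic model of error $O(\varepsilon)$ and size $O(\ln\ln(1/\varepsilon))$. Rescaling $\varepsilon$ by a constant completes the proof. □

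Collecting these results, we arrive at the following dichotomy.

**Theorem 1** Let $f$ be a convex spline on a compact interval. If $f$ satisfies the tangent condition, it has an exact model of some degree. Otherwise it has no exact model of any degree, and there are $c,C>0$ such that, for all $d\ge2$ and $0<\varepsilon\le1/16$,

$$c\left(1+\frac{\ln\ln(1/\varepsilon)}{\ln d}\right)\ \le\ S_d(f,\varepsilon)\ \le\ C\ln\ln(1/\varepsilon).$$

If, in the second case, every nonaffine piece has positive second derivative on its closed interval, then $S_d(f,\varepsilon)=\Theta(1+\ln\ln(1/\varepsilon)/\ln d)$, uniformly in $d$ and $\varepsilon$.

**Proof.** The first assertion is Proposition 5. Proposition 2 excludes exact models in the second case and gives $11n\ln d\ge\ln\ln(1/\varepsilon)-O(1)$. Together with $n\ge1$, this is the lower bound. The two upper bounds follow from Proposition 7, and from Proposition 6 and (3), respectively. □

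We do not know whether the factor $1/\ln d$ can always be gained in the presence of points of zero curvature.

## 5 The Nash Equilibrium Problem

Consider a game with compact polyhedral strategy sets in which player $\nu$ minimizes

$$\sum_{i=1}^{n'_\nu}\big[f_i^\nu(t_i^\nu)+b_i^\nu(x^{-\nu})\,t_i^\nu\big].$$

Here each $t_i^\nu$ is affine in all the strategies, each $b_i^\nu$ is affine in the rivals' strategies $x^{-\nu}$, and each $f_i^\nu$ is a convex spline on the range of $t_i^\nu$. Replacing every spline by its model from Proposition 7 gives a generalized game in which each player solves a convex quadratically constrained program, with $O(\ln\ln(1/\varepsilon))$ added variables and constraints per spline. At any equilibrium of that game, player $\nu$ can improve the original cost by at most $2n'_\nu\varepsilon$.

One might hope to do better by reproducing only the equilibria and not the costs. This is impossible in general if one model is to serve for a range of market conditions. Consider a Cournot duopoly with price $P-t-q$, where $P\in[9,30]$. Firm 1 produces $t\in[1,2]$ at cost $t^3$, and firm 2 produces $q\in[0,15]$ at no cost. The best response of firm 2 is $q=(P-t)/2$, and the unique equilibrium output $t(P)$ of firm 1 solves $6t^2+3t=P$.

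Given a model (1), let firm 1 instead choose $(t,y)$ to

$$\begin{array}{ll}\text{minimize}&g_0(t,y)-t\,(P-t-q)\\ \text{subject to}&t\in[1,2]\\ \text{and}&g_j(t,y)\le0,\quad j=1,\dots,m.\end{array}\tag{18}$$

Call the model *$\varepsilon$-faithful* if, for every $P\in[9,30]$, the modified game has an equilibrium in which the output of firm 1 is within $\varepsilon$ of $t(P)$.

**Theorem 2** For $d\ge2$ and $0<\varepsilon\le1/16$, the least size of an $\varepsilon$-faithful model of degree at most $d$ is $\Theta(1+\ln\ln(1/\varepsilon)/\ln d)$, with absolute constants.

**Proof.** Let $v$ be the optimal value function of the model, set to $+\infty$ outside $[1,2]$. Combine the optimality condition of (18) with the best response of firm 2. It follows that $t'$ is an equilibrium output if and only if $v(t')$ is finite and

$$\tfrac12(P-3t')\in\partial v(t').\tag{19}$$

Suppose that the model is $\varepsilon$-faithful. For $t\in[1,2]$, take $P=6t^2+3t$. By (19), there is a point within $\varepsilon$ of $t$ at which $v$ has a subgradient within $3\varepsilon/2$ of $3t^2$. Taking $t=1$ and $t=2$ shows that $v$ is finite on $[1+\varepsilon,2-\varepsilon]$.

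For $s\in[5/4,7/4]$, take $t=s\pm2\varepsilon$. Monotonicity of $\partial v$ shows that every subgradient at $s$ equals $3s^2+O(\varepsilon)$. Integrating, and adding a constant to $g_0$, we obtain a model of $s^3$ on $[5/4,7/4]$ with error $O(\varepsilon)$. Proposition 2 gives the lower bound.

Conversely, take the model of $t^3$ on $[1,2]$ with error $\varepsilon^2$ from Proposition 6. Its optimal value function is continuous on $[1,2]$, so $v(t)+\frac34t^2-\frac12Pt$ has a minimizer $t'$, and this point satisfies (19). The function $F(t)\equiv t^3+\frac34t^2-\frac12Pt$ is stationary at $t(P)$ and has $F''\ge15/2$ on $[1,2]$. Therefore

$$\tfrac{15}4\,|t'-t(P)|^2\le F(t')-F(t(P))\le2\varepsilon^2,$$

and the model is $\varepsilon$-faithful. □
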